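# The Price of Unknown Covariance in Interactive Locally Private Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor is a single vector, and under central differential privacy it can be learned from far fewer samples than the covariance matrix of the design. We show that local privacy admits no such shortcut, however many rounds of sequential interaction are allowed. For a Gaussian design in dimension $d$ with unknown covariance of condition number at most $\kappa$, where $d^{10}\le\kappa\le\exp(e^d)$, the number of users needed to reach excess risk $\alpha$ is
$$
\Theta\Big(\frac{d^3\log\kappa}{\varepsilon^2}+\frac{d^2}{\alpha\varepsilon^2}\Big).
$$
Earlier interactive lower bounds give only the second term, which is the cost when the covariance is known. The proof has two parts. An information inequality shows that each user reveals only $O(\varepsilon^2/d)$ nats about a hidden matrix, because one record sees that matrix only through its action on one vector. A Fourier argument then shows that a protocol with little information about the matrix is blind to the signal outside a small subspace. The $d^3\log\kappa$ lower bound also holds for Gaussian mean estimation in Mahalanobis distance.

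**Keywords:** Local differential privacy, Linear regression, Unknown covariance, Interactive protocols, Minimax lower bounds

## 1 Introduction

Linear regression asks for the vector $\Sigma^{-1}\mathbb E[XY]$, where $\Sigma$ is the covariance of the design. It does not ask for $\Sigma$. Without privacy the distinction hardly affects sample size, since $O(d)$ Gaussian observations give constant accuracy for both. With privacy the matrix becomes much more expensive, and it matters whether the vector can be obtained without it.

In the local model each user randomises their own record. If $\Sigma$ is known or well conditioned, private gradient descent reaches excess risk $\alpha$ with $O(d^2/(\alpha\varepsilon^2))$ users. If it is unknown and ill conditioned, the natural options are to pay polynomially in the condition number $\kappa$, or to whiten the data first at a cost of order $d^3\log\kappa/\varepsilon^2$. We ask whether an interactive protocol can avoid both costs.

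To our knowledge, no interactive lower bound for Gaussian designs has gone beyond $d^2/(\alpha\varepsilon^2)$. The available arguments perturb the parameter around a fixed design. They remain valid when the protocol is told the covariance, so they cannot detect the cost of not knowing it. This paper determines that cost up to constants.

**Contributions**

1. **Sharp sample complexity** (Theorem 3.1). An unknown ill-conditioned covariance costs an additive $\Theta(d^3\log\kappa/\varepsilon^2)$ users. Whitening first is therefore optimal.
2. **An information inequality for interactive protocols** (Lemma 4.1). For any parameter $\Theta$, transcript $\Pi$ and fresh record $S$, we prove $I(\Theta;\Pi)^2\le24n\varepsilon^2I(S;\Pi)$. The statistical model is arbitrary.
3. **A blind subspace** (Proposition 5.3). On our hard instance, a protocol with $ckd^2\log\kappa/\varepsilon^2$ users can be simulated from $k$ linear measurements of the signal.
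4. **Hardness of weak prediction and of mean estimation** (Theorem 6.1). Well below the threshold, a protocol explains almost none of the response variance, although the best predictor explains about half.

**Organisation**

Section 2 reviews earlier work. Section 3 gives the model, the main theorem and the hard instance. Sections 4 and 5 prove the information bound and the simulation result, and Section 6 derives the lower bounds. Section 7 gives a matching protocol. Section 8 discusses scope, and Section 9 concludes.

## 2 Background and related work

The question draws on work in both the local and the central model, and on general techniques for interactive lower bounds.

### 2.1 Regression under local privacy

Duchi, Jordan and Wainwright (2018) developed the minimax theory of locally private estimation, including the vector randomiser used in Section 7. Smith, Thakurta and Upadhyay (2017) studied the role of interaction in private learning. Wang and Xu (2021) and Zhu et al. (2024) analysed sparse regression with and without interaction. In a different, vertically federated model, Auddy, Cai and Chakraborty (2026) showed that interaction can save a dimension-dependent factor in regression.

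Closest to our question are Duchi and Ruan (2024) and Chen et al. (2025). They show that private estimation is governed by $L^1$ analogues of the Fisher information and of the covariance. The latter treat unknown ill-conditioned designs and obtain optimal rates in the sample size, leaving gaps in the dimension. Their lower bounds measure the difficulty of a given design. Every design in our family is easy once it is known.

### 2.2 Bypassing the covariance under central privacy

Kamath et al. (2019) introduced recursive private preconditioning, which whitens data in $O(\log\kappa)$ stages. Brown et al. (2021) showed that, under approximate central privacy, a Gaussian mean can be estimated in Mahalanobis distance from a nearly linear number of samples, with no private covariance estimate. Liu, Kong and Oh (2022) and Brown et al. (2024) obtained corresponding results for regression. We show that this saving has no counterpart for sequentially interactive local protocols.

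### 2.3 Lower bounds for interactive protocols

Duchi and Rogers (2019), Barnes, Chen and Özgür (2020) and Acharya et al. (2023) give general interactive lower bounds. These rely on control of likelihood ratios or scores, whereas the distributions in our family are almost mutually singular.

We bound information by constructing a sequential code for the transcript. The code uses the exponentiated-gradient update of Helmbold et al. (1998). Tracking a distribution through adaptive queries with multiplicative weights goes back to Hardt and Rothblum (2010), and Feldman (2017) used it to characterise statistical query complexity. We also use the one-bit reduction of Bassily and Smith (2015).

## 3 Setup and the sample complexity

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $d$ is assumed to exceed an absolute constant.

Let $\mathcal P(d,\kappa)$ be the set of laws of a record $S=(X,Y)$ with
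$$
X\sim N(0,\Sigma),\qquad \kappa^{-1}I_d\preceq\Sigma\preceq I_d,\qquad Y=\langle\theta,X\rangle+\zeta,\qquad \mathbb EY^2\le1,
$$
where $\zeta$ is centred Gaussian noise independent of $X$. The risk of a vector $w$ is $L(w)=\mathbb E(Y-\langle w,X\rangle)^2$. Its excess risk is
$$
L(w)-L(\theta)=(w-\theta)^\top\Sigma(w-\theta).
$$

A *protocol* is a sequentially interactive $\varepsilon$-locally private mechanism. User $t$ holds an independent record $S_t$ and sends one message $Z_t\sim Q_t(\cdot\mid S_t,Z_{<t})$ in a standard Borel space, where
$$
Q_t(\cdot\mid s,z_{<t})\le e^\varepsilon Q_t(\cdot\mid s',z_{<t})\qquad\text{for all }s,s',z_{<t}.
$$
Public randomness is allowed and is included in the transcript $\Pi$. Fix a record $s_0$ and put $\nu_t=Q_t(\cdot\mid s_0,z_{<t})$. Then $Q_t(\cdot\mid s,z_{<t})$ has a density with respect to $\nu_t$ satisfying
$$
e^{-\varepsilon}\le q_t(\cdot\mid s)\le e^\varepsilon. \tag{1}
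$$
We suppress the dependence of $q_t$ on the past.

Let $n^*(d,\kappa,\alpha,\varepsilon)$ be the least $n$ for which some protocol and estimator attain excess risk at most $\alpha$, with probability at least $2/3$, on every member of $\mathcal P(d,\kappa)$.

**Theorem 3.1 (Sample complexity).** *Let $2^{-d}\le\varepsilon\le1$, $0<\alpha\le1/4$ and $d^{10}\le\kappa\le\exp(e^d)$. Then*
$$
c\,\frac{d^3\log\kappa+d^2/\alpha}{\varepsilon^2}\;\le\; n^*(d,\kappa,\alpha,\varepsilon)\;\le\; C\,\frac{d^3\log\kappa+d^2/\alpha}{\varepsilon^2}.
$$
*The lower bound does not need the upper limit on $\kappa$.*

We assume $2^{-d}\le\varepsilon\le1$ and $\kappa\ge d^{10}$ from now on.

**The hard instance.** Set
$$
m=\lfloor d/481\rfloor,\qquad D=d-m\ge480m,\qquad T=\kappa^{1/5}\ge d^2,\qquad \sigma=T^{-2}.
$$
The parameters are a matrix $M\in\mathbb R^{m\times D}$ with independent $N(0,1)$ entries and an independent signal $u\sim N(0,I_m/m)$. To generate a record, draw independent $g\sim N(0,I_D)$, $z\sim N(0,I_m)$ and $Y\sim N(0,1)$, and put
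$$
x=Mg+\sigma(uY+z),\qquad X=\tfrac13\big(g,\;x/\sqrt d\big). \tag{2}
$$
We identify the record with $(g,x,Y)$. The covariates lie very close to the graph of $M$, and the response is encoded in their displacement from it.

Call $(M,u)$ *regular* if $\|M\|_{\rm op}\le2\sqrt d$ and $\big|\|u\|^2-1\big|\le0.03$. By Gaussian concentration this has probability at least $0.95$.

**Lemma 3.2 (Validity of the instance).** *If $(M,u)$ is regular, the law (2) belongs to $\mathcal P(d,\kappa)$, with $L(0)=1$ and $L(\theta)\le0.51$.*

*Proof.* The record is centred and jointly Gaussian, so the linear model holds. Given $M$, observing $X$ is equivalent to observing $g$ and $uY+z$. Hence $L(\theta)=1/(1+\|u\|^2)\le0.51$.

For $(a,b)\in\mathbb R^D\times\mathbb R^m$ put $a'=a+M^\top b/\sqrt d$. Then
$$
9\operatorname{Var}\langle(a,b),X\rangle=\|a'\|^2+\frac{\sigma^2}{d}\big(\|b\|^2+\langle b,u\rangle^2\big).
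$$
The right side is at most $(\|a\|+2\|b\|)^2+\|b\|^2\le6(\|a\|^2+\|b\|^2)$, so $\Sigma\preceq I$. Likewise $\|a\|^2+\|b\|^2\le6(\|a'\|^2+\|b\|^2)$. Thus $\lambda_{\min}(\Sigma)\ge\sigma^2/(54d)\ge T^{-5}=\kappa^{-1}$. ∎

Sections 4 and 5 use only that $Y$ is independent of $(g,z,M,u)$ and that $\mathbb EY^2=1$. They therefore also apply when $Y\equiv1$.

## 4 The information bound

We first relate what a transcript says about the parameter to what it says about one new record. Write $Pf=\int f\,dP$.

**Lemma 4.1 (Fresh-record inequality).** *Let $\Theta$ have any prior, and let the records be independent with law $P_\Theta$ given $\Theta$. Let $\Pi$ be the transcript of $n$ sequential messages satisfying (1), with $\varepsilon\le1$. If $S\sim P_\Theta$ is a further record, then*
$$
I(\Theta;\Pi)^2\le24\,n\varepsilon^2\,I(S;\Pi).
$$

*Proof.* For a fixed transcript put $f_t(s)=q_t(z_t\mid s)$. Relative to the transcript law generated by the kernels $\nu_t$, the likelihood is $\prod_tP_\Theta f_t$.

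Fix $\eta>0$ and let $R_1$ be the marginal law of $S$. Define recursively
$$
h_t=\frac{f_t}{R_tf_t}-1,\qquad dR_{t+1}=\frac{e^{\eta h_t}}{R_te^{\eta h_t}}\,dR_t .
$$
Since $R_t$ depends only on the past, $\prod_tR_tf_t$ is a probability density on transcripts. Mutual information is at most the expected divergence from any such density. Using $\log(1+r)\le r$,
$$
I(\Theta;\Pi)\le\mathbb E\sum_t\log\frac{P_\Theta f_t}{R_tf_t}\le\mathbb E\sum_tP_\Theta h_t=\mathbb E\sum_th_t(S).
$$
Apply the Donsker–Varadhan inequality to the conditional law of $S$ given $\Pi$, with reference law $R_1$. This gives
$$
\eta\,\mathbb E\sum_th_t(S)\le I(S;\Pi)+\mathbb E\log R_1e^{\eta\sum_th_t}=I(S;\Pi)+\mathbb E\sum_t\log R_te^{\eta h_t}.
$$
We have $R_th_t=0$, and the range of $h_t$ has length at most $e^{2\varepsilon}-1\le6.4\varepsilon$. Hoeffding's lemma bounds each summand by $6\eta^2\varepsilon^2$. Therefore
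$$
I(\Theta;\Pi)\le I(S;\Pi)/\eta+6\eta n\varepsilon^2,
$$
and optimising over $\eta$ proves the claim. ∎

A record from (2) depends on $M$ only through $Mg$. This makes the inequality self-bounding.

**Proposition 4.2 (Information about the matrix).** *On the instance (2), any $n$ sequential messages satisfying (1) obey*
$$
I(M;\Pi)\le24\,n\varepsilon^2/D .
$$

*Proof.* First fix $u$. For every orthonormal basis $e_1,\dots,e_D$, the vectors $Me_j$ are independent. Hence $\sum_jI(Me_j;\Pi)\le I(M;\Pi)$. The direction of $g$ is uniform, so averaging over a random basis gives
$$
I(S;\Pi)\le I(Mg;\Pi\mid g)\le I(M;\Pi)/D .
$$
The information is finite by (1), so Lemma 4.1 gives the stated bound for each $u$. Finally, $I(M;\Pi)\le I(M;\Pi\mid u)$ because $M$ and $u$ are independent. ∎

*Remark 1.* The bound does not involve $\sigma$. Each constant-factor refinement of $M$ takes order $d^2$ nats, and so order $d^3/\varepsilon^2$ users, at every scale. It remains to show that regression requires this information.

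## 5 The blind subspace

Let $\phi$ be a function of the record with $|\phi|\le1$. For fixed $M$ define
$$
\Phi(v,y)=\mathbb E_{g,z}\,\phi(g,Mg+v+\sigma z,y),\qquad F_\phi(u)=\mathbb E_Y\Phi(\sigma Yu,Y).
$$
Thus $F_\phi(u)$ is the mean of $\phi$ under (2). The shift $\sigma Yu$ is tiny, so $F_\phi$ responds to $u$ only if $\Phi$ oscillates rapidly. We measure oscillation by
$$
A_\phi(\xi,y)=\mathbb E_{v\sim N(0,I_m)}\big[\Phi(v,y)e^{-i\langle\xi,v\rangle}\big],\qquad a_\phi(\xi)=\big(\mathbb E_Y|A_\phi(\xi,Y)|^2\big)^{1/2}.
$$
Given $v+\sigma z$, the vector $v$ is Gaussian with covariance $\sigma^2(1+\sigma^2)^{-1}I$. Conditioning on $g$ and $v+\sigma z$ therefore yields
$$
|A_\phi(\xi,y)|\le e^{-\sigma^2\|\xi\|^2/4}. \tag{3}
$$

**Lemma 5.1 (Blind directions).** *Let $K\subset\mathbb R^m$ be a subspace with orthogonal projector $P_K$, and suppose that*
$$
\int_{\operatorname{dist}(\xi,K)>T}a_\phi(\xi)\,d\xi\le1/T . \tag{4}
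$$
*Then $|F_\phi(u)-F_\phi(P_Ku)|\le3(1+\|u\|)/T$ for every $u$.*

*Proof.* Fix $y$ and put $H(v)=e^{-\|v\|^2/2}\Phi(v,y)$. By (3) and Fourier inversion,
$$
H(v)=(2\pi)^{-m/2}\int A_\phi(\xi,y)e^{i\langle\xi,v\rangle}\,d\xi .
$$
Write $H=H_1+H_2$, where $H_2$ integrates over $\operatorname{dist}(\xi,K)>T$. Let $r(y)$ be the integral of $|A_\phi(\xi,y)|$ over that region. Then $|H_2|\le r(y)$ and $|H_1|\le1+r(y)$. By Minkowski's inequality and (4), $(\mathbb E\,r(Y)^2)^{1/2}\le1/T$.

On a line orthogonal to $K$, the function $H_1$ has spectrum in $[-T,T]$. Bernstein's inequality states that such a function satisfies $\|f'\|_\infty\le T\|f\|_\infty$. Also $|\Phi(v,y)-H(v)|\le\|v\|$. Applying these bounds at $\sigma yu$ and $\sigma yP_Ku$ gives
$$
|\Phi(\sigma yu,y)-\Phi(\sigma yP_Ku,y)|\le\sigma|y|\,\|u\|\,\big[T(1+r(y))+2\big]+2r(y).
$$
Take expectations, using Cauchy–Schwarz and $\sigma=T^{-2}$. ∎

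Call $(\xi_1,\dots,\xi_k)$ *separated* if each $\xi_j$ has distance greater than $T$ from the span of its predecessors. Queries chosen independently of $M$ almost never respond at all the frequencies of a separated tuple.

**Lemma 5.2 (Separated frequencies).** *Let $1\le k\le m$, let $\phi_1,\dots,\phi_k$ be fixed functions bounded by one, and let $(\xi_1,\dots,\xi_k)$ be separated. Then*
$$
\mathbb E_M\prod_{j=1}^ka_{\phi_j}(\xi_j)^2\le T^{-24km}.
$$

*Proof.* It suffices to bound $J=\mathbb E_M\prod_j|A_{\phi_j}(\xi_j,y_j)|^2$ for fixed $y_1,\dots,y_k$.

Expand the product using $2k$ independent pairs $(g_l,v_l)$, arranged as the columns of $G\in\mathbb R^{D\times2k}$ and $V\in\mathbb R^{m\times2k}$. With $\Xi=[\xi_1,\dots,\xi_k,-\xi_1,\dots,-\xi_k]$, we obtain
$$
J=\mathbb E\big[\Psi(G,MG+V)\,e^{-i\operatorname{tr}(\Xi^\top V)}\big]
$$
for a fixed function $\Psi$ with $|\Psi|\le1$.

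Given $G$, the rows of $MG$ are independent $N(0,G^\top G)$ vectors. Given $G$ and $MG+V$, the rows of $V$ are therefore independent Gaussians with covariance
$$
\Gamma=G^\top G\,(I+G^\top G)^{-1}\preceq I .
$$
Taking this conditional expectation first,
$$
J\le\mathbb E_G\exp\big(-\tfrac12\operatorname{tr}(\Xi\Gamma\Xi^\top)\big). \tag{5}
$$

By separation, $\Xi$ has rank $k$ and its nonzero singular values have product at least $T^k$. By interlacing and $\Gamma\preceq I$, the compression of $\Gamma$ to the row space of $\Xi$ has determinant at least $\det\Gamma$. The arithmetic–geometric mean inequality gives
$$
\operatorname{tr}(\Xi\Gamma\Xi^\top)\ge kT^2(\det\Gamma)^{1/k}. \tag{6}
$$

Let $\rho_l$ be the distance from $g_l$ to the span of the earlier columns. Then $\det(G^\top G)=\prod_l\rho_l^2$, and Hadamard's inequality gives
$$
\det\Gamma\ge\prod_{l=1}^{2k}\frac{\rho_l^2}{1+\|g_l\|^2}.
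$$
Put $\ell=60m\le D/8$. Given the earlier columns, $\rho_l^2$ is chi-squared with at least $D/2$ degrees of freedom. The chi-squared moment formulas give, conditionally,
$$
\mathbb E\rho_l^{-2\ell}\le(D/4)^{-\ell},\qquad \mathbb E(1+\|g_l\|^2)^\ell\le(2D)^\ell .
$$
By Cauchy–Schwarz, the conditional mean of $[(1+\|g_l\|^2)/\rho_l^2]^{\ell/2}$ is at most $8^{\ell/2}$. Hence $\mathbb E(\det\Gamma)^{-30m}\le64^{30km}$, and
$$
\mathbb P(\det\Gamma\le T^{-k})\le(64/T)^{30km}.
$$
With (5) and (6), this gives $J\le(64/T)^{30km}+e^{-kT/2}$. Since $T\ge d^2$ and $d$ is large, the sum is at most $T^{-24km}$. ∎

Responding in $k$ independent directions thus requires order $kd\log\kappa$ nats about $M$. Proposition 4.2 converts this into a number of users.

**Proposition 5.3 (Simulation by linear measurements).** *Let $1\le k<m$, and consider a protocol with $n\varepsilon^2\le c\,k\,d^2\log\kappa$, where $c$ is sufficiently small. There is a randomised procedure that knows $M$, makes at most $k$ adaptive linear measurements $\langle e,u\rangle$, and outputs $\widetilde\Pi$ such that the laws of $(M,u,\Pi)$ and $(M,u,\widetilde\Pi)$ are within $0.15$ in total variation.*

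*Proof.* **(i) One-bit messages.** To generate message $t$, draw a public candidate $Z\sim\nu_t$. Ask a new user to accept it with probability $q_t(Z\mid S)/6$, and repeat until some user accepts. Each attempt succeeds with probability $1/6$. Given $(M,u)$ and the past, the accepted candidate has the law of the original message. By Markov's inequality, $n'=120n$ users complete the transcript with probability at least $0.95$.

Fix all public coins. We now have a protocol with $n'$ bits, in which user $t$ reports one with probability
$$
\tfrac16+\tfrac\varepsilon3\,\phi_t(S_t)\in\big[\tfrac1{17},\tfrac12\big],\qquad |\phi_t|\le1,
$$
where $\phi_t$ is determined by the earlier bits. These channels satisfy (1) relative to the Bernoulli$(1/6)$ law. Write $\Pi'$ for the bit transcript. It suffices to simulate $\Pi'$ within total variation $0.1$.

**(ii) Tracking a subspace.** Start with $K=\{0\}$. Before bit $t$, repeat the following while (4) fails for $\phi_t$: draw $\xi$ with density proportional to
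$$
a_{\phi_t}(\xi)\,\mathbf 1\{\operatorname{dist}(\xi,K)>T\},
$$
and replace $K$ by $K+\mathbb R\xi$. Declare *overflow* and stop if $\dim K$ reaches $k$. This construction uses only $M$, the earlier bits and independent randomness.

**(iii) Overflow is unlikely.** First hold the bit string fixed and draw $M$ from its prior. The functions $\phi_t$ are then fixed. A draw at time $t$ has density at most $Ta_{\phi_t}$, and successive draws form a separated tuple. So the overflow probability is at most
$$
\sum_{t_1,\dots,t_k\le n'}T^k\int_{\rm separated}\mathbb E_M\prod_ja_{\phi_{t_j}}(\xi_j)\,d\xi_1\cdots d\xi_k .
$$
By (3), $a_\phi(\xi)\le a_\phi(\xi)^{1/2}e^{-\sigma^2\|\xi\|^2/8}$. By Lemma 5.2 and Jensen's inequality, the product of the square roots has mean at most $T^{-6km}$. Each Gaussian factor has integral at most $(6T^2)^m$. The sum is therefore at most
$$
\big[n'\,T\,(6T^2)^m\,T^{-6m}\big]^k\le T^{-km}.
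$$
Here we used $n'\le C4^dd^3\log T\le T^m$, which holds for large $d$.

The same bound holds when $M$ and $\Pi'$ are drawn independently from their marginals. Apply data processing for relative entropy to the indicator of overflow. Under the true joint law, Proposition 4.2 then gives
$$
\mathbb P(\text{overflow})\le\frac{I(M;\Pi')+\log2}{km\log T}\le\frac{24n'\varepsilon^2/D+\log2}{km\log T}\le0.05,
$$
provided $c$ is small.

**(iv) The simulator.** The simulator runs the construction in (ii) and measures $u$ along each new direction, so that it always knows $P_Ku$. It sets bit $t$ to one with probability $\frac16+\frac\varepsilon3F_{\phi_t}(P_Ku)$, and it gives up on overflow.

Compare the real and simulated processes, both stopped at overflow. Whenever a bit is generated, (4) holds. By Lemma 5.1 the two bit probabilities differ by at most $\varepsilon(1+\|u\|)/T$. Both lie in $[1/17,1/2]$, so their relative entropy is at most $19\varepsilon^2(1+\|u\|)^2/T^2$.

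Since $\mathbb E(1+\|u\|)^2\le4$, the chain rule bounds the relative entropy of the stopped processes by
$$
76\,n'\varepsilon^2/T^2\le Cd^3\log T/T^2\le C\log T/\sqrt T .
$$
For large $d$, Pinsker's inequality bounds their total variation distance by $0.05$. Adding the overflow probability completes the proof. ∎

*Remark 2.* The simulator knows $M$ exactly. Revealing $M$ to the estimator after the messages have been collected therefore does not help. The matrix is needed while the queries are being chosen.

## 6 Application: regression and mean estimation

**Theorem 6.1 (Lower bounds).**

*(a) (Weak prediction.) Let $k\ge1$ be an integer and $n\varepsilon^2\le c\,k\,d^2\log\kappa$. For every protocol and estimator $\widehat\theta$, there is a law in $\mathcal P(d,\kappa)$ with $L(0)=1$ and $L(\theta)\le0.51$ under which*
$$
\mathbb P\big(L(\widehat\theta)\ge1-Ck/d\big)\ge3/4 .
$$

*(b) (Mean estimation.) Suppose the records have law $N(\mu,\Sigma)$, with $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\mu^\top\Sigma^{-1}\mu\le2$. Attaining $(\widehat\mu-\mu)^\top\Sigma^{-1}(\widehat\mu-\mu)\le1/2$ with probability $2/3$ on all such laws requires $n\ge c\,d^3\log\kappa/\varepsilon^2$.*

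*(c) (Accuracy.) For $\alpha\le1/400$, we have $n^*\ge c\,d^2/(\alpha\varepsilon^2)$, even if $\Sigma=I$ is known.*

Part (c) is the familiar known-covariance bound. We include a short derivation for completeness.

*Proof.* **(a)** We may assume $k<m$, since otherwise the claim is trivial for large $C$.

Let $b\in\mathbb R^m$ be any function of $M$ and the transcript, and let $P_b$ project onto its span. In the simulation of Proposition 5.3, add one measurement along $b$. Orthonormalise the measurement directions and pad them to exactly $k+1$. Adaptive orthonormal measurements of $u$ are independent $N(0,1/m)$ variables. Hence $\mathbb E\|P_bu\|^2\le(k+1)/m$ in the simulation.

Markov's inequality, Proposition 5.3 and the regularity estimate now show that, in the real experiment, with probability at least $1-0.05-0.15-0.05=3/4$,
$$
(M,u)\text{ is regular}\qquad\text{and}\qquad\|P_bu\|^2\le20(k+1)/m\le Ck/d. \tag{7}
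$$

By (2), we can write $\langle\widehat\theta,X\rangle=\langle a,g\rangle+\langle b,uY+z\rangle$, where $a$ and $b$ are determined by $\widehat\theta$ and $M$. Thus
$$
L(\widehat\theta)=(1-\langle b,u\rangle)^2+\|b\|^2+\|a\|^2\ge1-2\langle b,u\rangle+\|b\|^2\ge1-\|P_bu\|^2 .
$$
Some regular $(M,u)$ satisfies (7) with conditional probability at least $3/4$. Lemma 3.2 completes the proof.

**(b)** Use (2) with $Y\equiv1$. The covariance bounds of Lemma 3.2 still hold, with the term $\langle b,u\rangle^2$ absent from the variance formula. The map $(g,x)\mapsto(g,(x-Mg)/\sigma)$ whitens the record and sends its mean to $(0,u)$. In particular, $\mu^\top\Sigma^{-1}\mu=\|u\|^2\le2$ for regular parameters.

Let $b$ be the second block of the image of $\widehat\mu$ in these whitened coordinates. On the event (7), the squared Mahalanobis error is at least
$$
\|b-u\|^2\ge\|u\|^2-\|P_bu\|^2\ge0.97-Ck/d .
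$$
Take $k$ to be a sufficiently small constant multiple of $d$.

**(c)** Put $\tau=100\alpha$. Draw $\theta\sim N(0,\tau I/d)$, and take $\Sigma=I$ and noise variance $1/2$. The resulting law lies in $\mathcal P(d,\kappa)$ with probability at least $0.95$.

We use the Gaussian strong data-processing inequality (Erkip and Cover, 1998). It states that if $(U,V)$ is jointly Gaussian with correlation $\rho$ and $W-U-V$ is a Markov chain, then $I(V;W)\le\rho^2I(U;W)$.

Apply this conditionally on the fresh covariate $X$, with $U=\langle\theta,X\rangle$, $V=Y$ and $\rho^2\le2\tau\|X\|^2/d$. The norm and direction of $X$ are independent, so the basis argument of Proposition 4.2 gives $I(S;\Pi)\le(2\tau/d)\,I(\theta;\Pi)$. Lemma 4.1 then yields
$$
I(\theta;\Pi)\le48\tau n\varepsilon^2/d .
$$
Every ball of radius $\sqrt\alpha$ has prior mass at most $(e/100)^{d/2}\le e^{-d}$. A successful estimator is within $\sqrt\alpha$ of $\theta$ with probability at least $0.6$. Data processing therefore forces $I(\theta;\Pi)\ge0.6d-\log2$, and the claim follows. ∎

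*Proof of the lower bound in Theorem 3.1.* In part (a), choose $k$ proportional to $d$ with $Ck/d\le0.09$. The excess risk is then at least $0.4$ with probability at least $3/4$. Hence $n^*\ge c\,d^3\log\kappa/\varepsilon^2$. Part (c) supplies the other term when $\alpha\le1/400$. For larger $\alpha$, that term is dominated by the first. ∎

## 7 A matching protocol

The upper bound combines the recursive preconditioning idea of Kamath et al. (2019) with private stochastic gradient descent.

We use the following randomiser of Duchi, Jordan and Wainwright (2018). For $\varepsilon\le1$ and inputs $v\in\mathbb R^p$ with $\|v\|\le R$, there is an $\varepsilon$-private channel whose output has mean $v$. The output lies on a fixed sphere of radius at most $CR\sqrt p/\varepsilon$, with density at most $2$ relative to the uniform law. Its one-dimensional marginals are consequently sub-Gaussian with parameter $CR/\varepsilon$.

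### 7.1 Whitening

Maintain a matrix $B$, initially $I$, such that $\Sigma_B=B\Sigma B^\top\preceq I$. Write $X'=BX$. In one stage, each of $n_0$ new users randomises
$$
X'X'^\top\,\mathbf 1\{\|X'\|^2\le800d\}.
$$
Let $\widehat\Sigma$ be the symmetrised average of the reports.

By Cauchy–Schwarz and Markov's inequality, the truncation bias has operator norm at most $\sqrt{3/800}\le1/16$. A $1/4$-net of the sphere shows that the random error exceeds $1/16$ with probability at most $2\cdot9^d\exp(-cn_0\varepsilon^2/d^2)$. So $n_0=Cd^3/\varepsilon^2$ ensures $\|\widehat\Sigma-\Sigma_B\|_{\rm op}\le1/8$ with probability at least $1-e^{-2d}$.

On this event, with $\lambda=\lambda_{\min}(\Sigma_B)$,
$$
\Sigma_B\preceq\widehat\Sigma+I/8\preceq\Big(1+\frac1{4\lambda}\Big)\Sigma_B .
$$
Replace $B$ by $(\widehat\Sigma+I/8)^{-1/2}B$. The new covariance is at most $I$, and its least eigenvalue $\lambda'$ satisfies $1/\lambda'\le1+1/(4\lambda)$.

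After $\lceil\log_4\kappa\rceil+1$ stages we have $I/2\preceq\Sigma_B\preceq I$. Since $\log\kappa\le e^d$, all stages succeed with probability at least $0.9$.

### 7.2 Regression in the whitened coordinates

The new parameter $\theta'=B^{-\top}\theta$ has norm at most $\sqrt2$. Let $\psi$ clip its argument to $[-100,100]$. At an iterate $w$ with $\|w\|\le3/2$, a new user randomises
$$
\psi(\langle w,X'\rangle-Y)\,X'\,\mathbf 1\{\|X'\|^2\le800d\}.
$$
The report $Z$ satisfies $\|Z\|^2\le G^2:=Cd^2/\varepsilon^2$.

Put $U=\langle w-\theta',X'\rangle$, a centred Gaussian with variance at most $9$. The function $s\mapsto\mathbb E\psi(s-\zeta)$ is odd and nondecreasing, with slope at least $1/2$ on $[-98,98]$. The event $\mathcal E=\{|U|\le98,\ \|X'\|^2\le800d\}$ fails with probability at most $0.003$. By Cauchy–Schwarz,
$$
\langle\mathbb EZ,w-\theta'\rangle\ge\tfrac12\mathbb E[U^2\mathbf 1_{\mathcal E}]\ge0.45\,\mathbb EU^2\ge\tfrac15\|w-\theta'\|^2 .
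$$

Run projected stochastic gradient descent on the ball of radius $3/2$, with step $5/(t+1)$ at time $t\ge1$. The errors $e_t=\mathbb E\|w_t-\theta'\|^2$ satisfy
$$
e_{t+1}\le\frac{t-1}{t+1}\,e_t+\frac{25G^2}{(t+1)^2}.
$$
Induction gives $e_{t+1}\le25G^2/(t+1)$.

The output $B^\top w$ has excess risk at most $\|w-\theta'\|^2$. By Markov's inequality, $Cd^2/(\alpha\varepsilon^2)$ users make this at most $\alpha$ with probability at least $0.9$. Adding the two phases proves the upper bound in Theorem 3.1. ∎

## 8 Discussion and relation to prior work

**Locally private regression.** With known covariance, Section 7.2 and Theorem 6.1(c) give sample complexity of order $d^2/(\alpha\varepsilon^2)$. At small constant accuracy, an unknown covariance therefore multiplies the cost by order $d\log\kappa$. Analyses that fix the design and let $n$ grow do not see this factor, because the extra cost is paid once.

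**Central privacy.** A trusted curator can use the empirical covariance internally without releasing it. A local randomiser sees one record, so any knowledge it has of the covariance must come from the transcript. Proposition 5.3 makes this difference quantitative.

**Practical implications.** A small sample of public, unlabelled covariates can be worth a great deal. With $O(d)$ such observations one can whiten a Gaussian design and remove the entire $d^3\log\kappa/\varepsilon^2$ term. Additional sequential rounds cannot do this in the worst case.

**Limitations.** The sharp result requires $\kappa\ge d^{10}$. We have not optimised this exponent, and we do not determine the sample complexity between bounded $\kappa$ and that threshold. We treat pure privacy with $2^{-d}\le\varepsilon\le1$. Each user speaks once, so fully interactive protocols that return to the same user (Joseph et al., 2019) are not covered.

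## 9 Conclusion

For ill-conditioned Gaussian designs, sequentially interactive locally private regression needs $\Theta((d^3\log\kappa+d^2/\alpha)/\varepsilon^2)$ users. On the hard instance, each user contributes $O(\varepsilon^2/d)$ nats about the hidden matrix. Each direction of the signal becomes visible only after order $d\log\kappa$ such nats have been collected, and useful prediction needs order $d$ directions. The resulting lower bound matches the cost of whitening the whole design.
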